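# Fürer Twists and Hyperbolic Property (T) Groups with Isomorphic Group Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Neumann algebra of a group is determined by its group algebra and the canonical trace, which counts closed walks. Connes conjectured that this algebra remembers every ICC group with property (T). We show that the conjecture fails for hyperbolic groups, even if the group only has to be recovered up to finite index. Specifically, we construct two hyperbolic ICC groups with property (T) that have no isomorphic finite-index subgroups, although their complex group algebras admit a trace-preserving $*$-isomorphism. The construction carries the twist of a Fürer graph over to amalgams of groups. Closed-walk counts cannot detect the twist, whereas a copy of the base graph among the subgroups can. The same method gives finitely presented groups with isomorphic group algebras and von Neumann algebras that are neither measure equivalent nor quasi-isometric.

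## 1 Introduction

The von Neumann algebra $L(G)$ of a countable group $G$ is generated by its left regular representation. It can forget almost everything about $G$: all amenable ICC groups give the same algebra (Connes, 1976). For groups with Kazhdan's property (T), Connes (1982) conjectured the opposite behavior, namely that non-isomorphic ICC groups with property (T) have non-isomorphic algebras.

Several rigidity theorems supported this conjecture. Popa (2007) proved that $G\mapsto L(G)$ is at most countable-to-one on this class. Chifan et al. (2023) found property (T) groups that are determined by their algebras. In 2026, counterexamples to the literal conjecture were announced (OpenAI, 2026). We quote that work from memory and have not consulted it or any follow-up. As we recall them, the groups have infinite abelian normal subgroups and are commensurable with one another.

Examples of that kind leave two natural questions. Does the conjecture hold for hyperbolic groups? Does it hold up to commensurability?

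**Current work.** We answer both questions negatively with a single pair of groups. The strategy comes from the study of spectral invariant graph neural networks by Gai et al. (2025). They translate spectral information into walk counts, and compare a Fürer graph with its twist by counting the walks over each fixed walk of the base graph. The base graph itself, used as a pattern, separates the pair. We follow this plan with groups in place of the vertex sets of a Fürer graph. Our results are as follows.

- **An invisible twist.** Twisting a Fürer amalgam over $K_{3,3}$ changes neither the group algebra nor its trace, once a group of order 16 is adjoined (Theorem 3.3).
- **Failure of rigidity for hyperbolic groups.** The two groups can be made hyperbolic, ICC, Kazhdan and non-commensurable (Theorem 3.4). Their $C^*$-algebras and their group rings over $\mathbb Z[1/2]$ are also isomorphic.
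- **Measure equivalence.** A trace-preserving isomorphism of group algebras implies neither measure equivalence nor quasi-isometry (Theorem 3.8).

## 2 Preliminaries

**Notations.** A group is *ICC* if all its nontrivial conjugacy classes are infinite. Two groups are *commensurable* if they have isomorphic finite-index subgroups. Subgroups $H_i$ form a *malnormal family* if $H_i\cap gH_jg^{-1}=1$ unless $i=j$ and $g\in H_i$.

Suppose groups are assigned to the vertices and edges of a graph, with a homomorphism from each edge group to the groups at its two ends. Their *colimit* is the free product of the vertex groups with the two images of each edge group identified. No stable letters are added.

### 2.1 Group algebras

The algebra $\mathbb C[G]$ has the involution $g^*=g^{-1}$ and the trace $\tau$ that reads the coefficient of the identity. Thus $\tau(g_1\cdots g_m)$ indicates whether the walk with steps $g_1,\dots,g_m$ is closed.

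A trace-preserving $*$-isomorphism $\mathbb C[G']\to\mathbb C[G]$ extends to a unitary $\ell^2(G')\to\ell^2(G)$ that intertwines left multiplication. It therefore induces isomorphisms of the reduced $C^*$-algebras and of the von Neumann algebras.

### 2.2 Fürer graphs

Our base graph is $\Theta=K_{3,3}$. We write $c$ for its vertices, $e$ for its edges, and $E(c)$ for the three edges at $c$. Put
$$A_c=\Big\{a\in\mathbb F_2^{E(c)}:\sum_e a_e=0\Big\},\qquad Z=\{z\in\mathbb F_2^{E(\Theta)}: z|_{E(c)}\in A_c\text{ for all }c\}.$$
The cycle space $Z$ has order 16, and each restriction $Z\to A_c$ is onto. Fix a vertex $c_0$ and an edge $e_0\in E(c_0)$.

We use the version of the construction that has vertices over the edges of the base (Cai et al., 1992; Fürer, 2001). The *Fürer graph* $X$ has *points* $(c,a)$ with $a\in A_c$ and *lines* $(e,\alpha)$ with $\alpha\in\mathbb F_2$. The point $(c,a)$ is adjacent to $(e,a_e)$ for each $e\in E(c)$. In the *twisted* graph $X'$, the point $(c_0,a)$ is adjacent to $(e_0,a_{e_0}+1)$ instead of $(e_0,a_{e_0})$.

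## 3 Group Algebras of Fürer Amalgams

### 3.1 Main results

We replace the sets in a Fürer graph by groups with the same symmetries.

**Definition 3.1 (Fürer system).** A *Fürer system* consists of:

- a group $N_c$ with an action of $A_c$, for each vertex $c$;
- a group $N_e$ with an automorphism $\rho_e$ satisfying $\rho_e^2=1$, for each edge $e$;
- homomorphisms $\iota_{c,e}:N_e\to N_c$ for $e\in E(c)$, such that $a\circ\iota_{c,e}=\iota_{c,e}\circ\rho_e^{a_e}$ for all $a\in A_c$.

**Definition 3.2 (Fürer amalgam).** The *Fürer amalgam* $N$ is the colimit of the system. The *twisted amalgam* $N'$ is the colimit after replacing $\iota_{c_0,e_0}$ by $\iota_{c_0,e_0}\circ\rho_{e_0}$. The group $Z$ acts on both through the maps $Z\to A_c$. We set $G=N\rtimes Z$ and $G'=N'\rtimes Z$.

**Theorem 3.3.** For every Fürer system there is a trace-preserving $*$-isomorphism $\mathbb C[G']\to\mathbb C[G]$. It restricts to an isomorphism $\mathbb Z[1/2][G']\to\mathbb Z[1/2][G]$.

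Our main theorem shows that the twist can change a very rigid group.

**Theorem 3.4.** There is a Fürer system for which:

- $G$ and $G'$ are hyperbolic, ICC and have property (T);
- $G$ and $G'$ are not commensurable.

### 3.2 Implications

#### 3.2.1 Connes' rigidity conjecture

**Corollary 3.5.** There are non-commensurable hyperbolic ICC groups with property (T) whose von Neumann algebras are isomorphic.

*Proof.* Combine Theorems 3.3 and 3.4 with Section 2.1. ∎

**Remark 3.6.** We claim no priority for disproving the literal conjecture. To our knowledge, the hyperbolic case is new, even without the non-commensurability. A non-elementary hyperbolic group has no infinite amenable normal subgroup, so constructions based on such a subgroup do not reach this case.

#### 3.2.2 Other algebras of a group

**Corollary 3.7.** The groups of Theorem 3.4 have isomorphic reduced $C^*$-algebras and isomorphic full $C^*$-algebras. Moreover, $R[G]\cong R[G']$ for every commutative ring $R$ in which 2 is invertible.

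*Proof.* The reduced case is in Section 2.1. The full algebra is the enveloping $C^*$-algebra of $\mathbb C[G]$. The last claim follows by extension of scalars. ∎

### 3.3 Proof sketch

For Theorem 3.3, we conjugate each $N_c$ by its own unitary $u_c\in\mathbb C[Z]$, a signed sum of spectral projections. The Mermin–Peres square supplies signs for which these conjugations agree on all edge groups but one, where they differ by $\rho_{e_0}$. This gives an isomorphism of algebras.

To compare traces, we fix a word and translate each of its letters independently by the relevant $A_c$. The isomorphism changes only the signs of the Fourier coefficients of the closed-walk indicator. Parseval's identity then shows that both groups have equally many closed walks in this family, and that the trace is preserved. Appendix B gives the details.

For Theorem 3.4, we place at each $c$ a hyperbolic 3-manifold group with three perpendicular axes, and glue along the axes. We choose these lattices so that an isomorphism between finite-index subgroups cannot reverse orientation. At each $c$ it must then reverse an even number of axes, which is Fürer's parity constraint. Finally, we embed this amalgam in a hyperbolic group generated by finite groups placed on an expander. The expander gives property (T). Appendix C gives the details.

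### 3.4 Extensions

Shlyakhtenko asked how isomorphism of group von Neumann algebras is related to orbit and measure equivalence. Chifan and Ioana (2011) showed that orbit equivalent groups can have different algebras. The converse question asks whether isomorphic algebras force measure equivalence; see Ishan et al. (2024). The answer is negative even for an isomorphism of group algebras.

Write $A(Y)$ for the right-angled Artin group of a graph $Y$.

**Theorem 3.8.** The finitely presented groups $A(X)\rtimes Z$ and $A(X')\rtimes Z$ satisfy the conclusion of Theorem 3.3. They are neither measure equivalent nor quasi-isometric.

The proof is in Appendix D.

## 4 Conclusion

The Fürer twist can change the commensurability class of a hyperbolic property (T) group while preserving its group algebra and trace. Our isomorphism uses the finite subgroup $Z$ in an essential way. It therefore says nothing about Connes' conjecture for torsion-free groups. We also do not address lattices in simple Lie groups, or whether the groups of Theorem 3.4 are quasi-isometric.

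## References

- A. Atserias, L. Mančinska, D. Roberson, R. Šámal, S. Severini, A. Varvitsiotis. Quantum and non-signalling graph isomorphisms. *J. Combin. Theory Ser. B*, 2019.
- B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*. Cambridge, 2008.
- M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- P.-E. Caprace, M. Conder, M. Kaluba, S. Witzel. Hyperbolic generalized triangle groups, property (T) and finite simple quotients. *J. London Math. Soc.*, 2022.
- I. Chifan, A. Ioana. On a question of D. Shlyakhtenko. *Proc. Amer. Math. Soc.*, 2011.
- I. Chifan, A. Ioana, D. Osin, B. Sun. Wreath-like products of groups and their von Neumann algebras I: W\*-superrigidity. *Ann. of Math.*, 2023.
- A. Connes. Classification of injective factors. *Ann. of Math.*, 1976.
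- A. Connes. Classification des facteurs. *Proc. Sympos. Pure Math.* 38, 1982.
- C. Droms. Isomorphisms of graph groups. *Proc. Amer. Math. Soc.*, 1987.
- J. Dymara, T. Januszkiewicz. Cohomology of buildings and their automorphism groups. *Invent. Math.*, 2002.
- M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- C. Horbez, J. Huang. Measure equivalence classification of transvection-free right-angled Artin groups. *J. Éc. polytech. Math.*, 2022.
- J. Huang. Quasi-isometric classification of right-angled Artin groups I: the finite out case. *Geom. Topol.*, 2017.
- I. Ishan, J. Peterson, L. Ruth. Von Neumann equivalence and properly proximal groups. *Adv. Math.*, 2024.
- P. Kasprzak. Rieffel deformation via crossed products. *J. Funct. Anal.*, 2009.
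- C. Maclachlan, A. Reid. *The Arithmetic of Hyperbolic 3-Manifolds*. Springer, 2003.
- A. Martin. Non-positively curved complexes of groups and boundaries. *Geom. Topol.*, 2014.
- N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. *Phys. Rev. Lett.*, 1990.
- B. Musto, D. Reutter, D. Verdon. The Morita theory of quantum graph isomorphisms. *Comm. Math. Phys.*, 2019.
- OpenAI. Announcement of a counterexample to Connes' rigidity conjecture, 2026 (cited from memory).
- A. Peres. Incompatible results of quantum measurements. *Phys. Lett. A*, 1990.
- S. Popa. Deformation and rigidity for group actions and von Neumann algebras. *Proc. ICM 2006*, 2007.
- J.-P. Serre. Cohomologie des groupes discrets. *Ann. of Math. Studies* 70, 1971.
- R. Strebel. A remark on subgroups of infinite index in Poincaré duality groups. *Comment. Math. Helv.*, 1977.
- R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory*, 1981.
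- R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *J. Combin. Theory Ser. B*, 1991.
- A. Żuk. Property (T) and Kazhdan constants for discrete groups. *Geom. Funct. Anal.*, 2003.

# Appendix

## A Additional Related Work

**Twists and quantum isomorphisms.** The matrices in Appendix B are due to Mermin (1990) and Peres (1990). Atserias et al. (2019) used them to construct quantum isomorphic graphs that are not isomorphic. Musto et al. (2019) explained such pairs through 2-cocycles on groups of automorphisms. It is also known that cocycle deformation leaves the crossed product by an abelian group unchanged; see Kasprzak (2009). These ideas lie behind Theorem 3.3. What we add is that, for a Fürer amalgam, the deformed algebra is again a group algebra with its canonical trace. From Gai et al. (2025) we take the strategy of comparison, and none of their theorems is needed as an input.

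**Local criteria for property (T).** Our energy argument is a variant of the spectral criteria of Żuk (2003) and Dymara and Januszkiewicz (2002). Placing local linear relations on an expander follows the codes of Tanner (1981). For earlier hyperbolic Kazhdan groups assembled from finite groups, see Caprace et al. (2022).

## B Proof of Theorem 3.3

### B.1 Preparation: Spectral projections and signs

Write the character group $\hat Z$ additively, and let $\chi_e(z)=(-1)^{z_e}$. As an $\mathbb F_2$-space, $\hat Z$ is presented by the generators $\chi_e$ and the relations $\sum_{e\in E(c)}\chi_e=0$. The subgroup $L_c=\{0\}\cup\{\chi_e:e\in E(c)\}$ is the character group of $A_c$.

The elements $p_b=\frac1{16}\sum_{z}b(z)z$, for $b\in\hat Z$, are orthogonal projections with sum 1. An element $y$ of $\mathbb C[N]$ or $\mathbb C[N']$ has *degree* $\chi$ if $zyz^{-1}=\chi(z)y$ for all $z\in Z$. In that case $yp_b=p_{b+\chi}y$, and $\tau(y)=0$ unless $\chi=0$. Every $x\in N_c$ is the sum of its components
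$$x_\chi=\tfrac14\sum_{a\in A_c}\chi(a)\,a(x),\qquad\chi\in L_c,$$
where $x_\chi$ has degree $\chi$.

Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. Identify the vertices of $\Theta$ with the rows and columns of the following array, with $c_0$ the last column. Each edge $e$ is then a cell, whose entry we call $W_e$.
$$\begin{matrix}S\otimes I&I\otimes S&S\otimes S\\ I\otimes D&D\otimes I&D\otimes D\\ S\otimes D&D\otimes S&SD\otimes DS\end{matrix}$$
The entries of each row or column are commuting involutions. Their product is $I$, except at $c_0$, where it is $-I$. We therefore get a representation $W^c$ of each $L_c$ by setting $W^c_{\chi_e}=W_e$, with the single exception $W^{c_0}_{\chi_{e_0}}=-W_{e_0}$.

Up to sign, the sixteen matrices $S^iD^j\otimes S^kD^l$ form a group $\mathbb F_2^4$ generated by the $W_e$. Hence $\chi_e\mapsto\pm W_e$ identifies $\hat Z$ with this group. Let $\delta_b$ be the matrix among the sixteen that corresponds to $b$.

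**Lemma B.1.** For each $c$ there is a function $w_c:\hat Z\to\{\pm1\}$ such that
$$W^c_\chi\delta_b=w_c(b+\chi)\,w_c(b)\,\delta_{b+\chi}\qquad(\chi\in L_c,\ b\in\hat Z).$$

*Proof.* Choose a representative $b_0$ of each coset of $L_c$, and define $w_c$ by $W^c_\psi\delta_{b_0}=w_c(b_0+\psi)\delta_{b_0+\psi}$. For $b=b_0+\psi$ we have $\delta_b=w_c(b)W^c_\psi\delta_{b_0}$. Now multiply by $W^c_\chi$. ∎

Put $u_c=\sum_bw_c(b)p_b$. This is a self-adjoint unitary in $\mathbb Z[1/2][Z]$. For $y$ of degree $\chi\in L_c$,
$$u_c\,y\,u_c\,p_b=w_c(b+\chi)\,w_c(b)\,y\,p_b.\tag{1}$$

### B.2 Step 1: Constructing the isomorphism

**Lemma B.2.** The assignments $\theta(z)=z$ for $z\in Z$ and $\theta(x)=u_cxu_c$ for $x\in N_c$ define a $*$-isomorphism $\theta:\mathbb C[G']\to\mathbb C[G]$. Its inverse is given by the same formulas.

*Proof.* Since $u_c$ commutes with $Z$, the assignments respect the relations of each $N_c\rtimes Z$. It remains to check the identifications along each edge $e=cc'$.

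Let $x\in N_e$. Write its image in $\mathbb C[N]$ as $y_0+y_1$, with degrees $0$ and $\chi_e$. The image of $\rho_e(x)$ is then $y_0-y_1$. Both $u_c$ and $u_{c'}$ commute with $y_0$.

By (1) and Lemma B.1, the element $u_cy_1u_c$ is determined by $y_1$ and the matrix $W^c_{\chi_e}$. Thus $u_cy_1u_c=u_{c'}y_1u_{c'}$ if $e\ne e_0$. For $e_0=c_0c'$ the two conjugates have opposite signs, so
$$u_{c_0}(y_0-y_1)u_{c_0}=u_{c'}(y_0+y_1)u_{c'}.$$
These are exactly the identifications that define $N'$. We obtain a homomorphism from $G'$ to the unitary group of $\mathbb C[G]$, and hence a $*$-homomorphism $\theta$.

Twisting twice restores the original system, so the same formulas define a map in the other direction. Both maps fix $\mathbb C[Z]$ and $u_c^2=1$, so they are mutually inverse. ∎

Both maps have coefficients in $\mathbb Z[1/2]$.

### B.3 Step 2: Counting closed walks

**Lemma B.3.** The map $\theta$ preserves the trace.

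*Proof.* Fix a word $x_1\cdots x_m$ with $x_i\in N_{c_i}$, and put $A=A_{c_1}\times\dots\times A_{c_m}$. For $a\in A$, let $x^a$ be the word $a_1(x_1)\cdots a_m(x_m)$. Let $f(a)$ and $f'(a)$ be the indicators that $x^a$ is trivial in $N$ and in $N'$, respectively. For $\chi=(\chi_1,\dots,\chi_m)\in\prod_i L_{c_i}$, we have in $\mathbb C[N]$
$$\hat f(\chi):=\frac1{|A|}\sum_a\chi(a)f(a)=\tau\big((x_1)_{\chi_1}\cdots(x_m)_{\chi_m}\big).$$
This vanishes unless $\sum_i\chi_i=0$. When $\sum_i\chi_i=0$, we have $W^{c_1}_{\chi_1}\cdots W^{c_m}_{\chi_m}=s(\chi)I$ for a sign $s(\chi)$. For all other $\chi$, set $s(\chi)=1$.

Expand $\theta(x^a)p_b$ into components, and apply (1) from right to left. By Lemma B.1, the term indexed by $\chi$ acquires the sign with which $W^{c_1}_{\chi_1}\cdots W^{c_m}_{\chi_m}$ sends $\delta_b$ to $\pm\delta_{b+\sum_i\chi_i}$. Also $(a_i(x_i))_{\chi_i}=\chi_i(a_i)(x_i)_{\chi_i}$, and $\tau(yp_b)=\tau(y)/16$ for $y\in\mathbb C[N]$. Therefore, for every $b$,
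$$\tau(\theta(x^a)p_b)=\frac{r(a)}{16},\qquad\text{where}\quad r(a)=\sum_\chi s(\chi)\hat f(\chi)\chi(a)\in\mathbb R.$$

If $f'(a)=1$, then $\theta(x^a)=1$ and so $r(a)=1$. Parseval's identity now gives
$$\sum_af'(a)\le\sum_ar(a)^2=\sum_af(a)^2=\sum_af(a).$$
The same argument for $\theta^{-1}$ gives $\sum_a f(a)\le\sum_a f'(a)$. Equality therefore holds throughout, which forces $r=f'$.

Taking $a=0$ yields $\tau(\theta(gp_b))=\tau(gp_b)$ for all $g\in N'$ and $b\in\hat Z$. These elements span $\mathbb C[G']$. ∎

Lemmas B.2 and B.3 prove Theorem 3.3.

## C Proof of Theorem 3.4

### C.1 Preparation: Colimits over graphs of large girth

We use the following published results.

1. A non-positively curved simple complex of groups over a simply connected finite complex is developable. Its colimit acts on a simply connected development, which is CAT(0). It is CAT($-1$) if the local developments have curvature at most $-1$ (Bridson and Haefliger, 1999, II.12.28).
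2. A geodesic quadrilateral in a CAT(0) space with angle sum at least $2\pi$ bounds a convex flat quadrilateral (ibid., II.2.11).
3. In the CAT($-1$) case of Fact 1, suppose that the local groups are hyperbolic and the local maps are quasiconvex embeddings. Suppose also that subsets of the development with infinite pointwise stabilizer have uniformly bounded diameter. Then the colimit is hyperbolic (Martin, 2014).
4. If $\Lambda$ acts without inversions on a contractible complex, then $\operatorname{cd}\Lambda\le\sup_\sigma(\operatorname{cd}\Lambda_\sigma+\dim\sigma)$, where $\sigma$ runs over the cells (Serre, 1971). An infinite-index subgroup of a closed hyperbolic 3-manifold group has cohomological dimension at most 2 (Strebel, 1977).
5. Every isomorphism between cocompact lattices in $\mathrm{PSL}_2(\mathbb C)$ is induced by an isometry of $\mathbb H^3$ (Mostow rigidity). The invariant trace field of a lattice is a subfield of $\mathbb C$. It is unchanged by passage to finite index and by orientation-preserving conjugation, and orientation-reversing conjugation replaces it by its complex conjugate (Maclachlan and Reid, 2003).
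6. Let $k\subset\mathbb C$ be a non-real number field with exactly one complex place. Take a quaternion division algebra over $k$ that is ramified at all real places. The norm-one group of any order gives a cocompact lattice in $\mathrm{PSL}_2(\mathbb C)$ with invariant trace field $k$ (ibid., Chapter 8).
7. A countable group has property (T) if all its affine isometric actions on real Hilbert spaces have fixed points (Bekka et al., 2008, Theorem 2.12.4).

Let $\Xi$ be a finite connected simple graph with vertex groups $H_v$, embedded edge groups $H_\varepsilon$, and colimit $H$. We say that *condition $(r,\ell)$* holds if:

- $\Xi$ has girth at least $r$;
- no $H_v$ has a relation $h_1\cdots h_j=1$ with $2\le j<\ell$, where the $h_i$ are nontrivial elements of edge groups and cyclically consecutive ones come from different edges.

**Lemma C.1.** Suppose condition $(r,\ell)$ holds with $1/r+1/\ell\le1/2$.

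(a) The vertex groups embed in $H$. The group $H$ acts on a CAT(0) complex with triangles $\{h,hH_\varepsilon,hH_v\}$, for $h\in H$ and $v\in\varepsilon$, whose angles are $\pi/r,\pi/2,\pi/\ell$ in this order. Every point with nontrivial stabilizer lies on a *singular side* $\{hH_\varepsilon,hH_v\}$.

(b) Suppose also that $1/r+1/\ell<1/2$, that the vertex groups are hyperbolic, and that the edge groups are quasiconvex in them. Suppose that every edge with an infinite group has an endpoint at which the edge groups form a malnormal family. Then $H$ is hyperbolic.

*Proof.* Take the cone over the barycentric subdivision of $\Xi$. Put the trivial group on all cells containing the apex, and give the triangles the stated angles. The links in the local developments are as follows.

- At the apex, the link is the subdivision of $\Xi$, of girth at least $2r$.
- At $\varepsilon$, it is complete bipartite, of girth at least 4.
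- At $v$, it joins each element of $H_v$ to the cosets of edge groups containing it. Its girth is at least $2\ell$.

All cycles in links have length at least $2\pi$, so Fact 1 applies. The vertices $h$ have trivial stabilizers, and (a) follows.

For (b), an infinite subgroup that fixes two points fixes the geodesic between them. This geodesic runs along singular sides. It cannot contain both ends $hH_v,hH_w$ of an edge $\varepsilon=vw$ in its interior, by malnormality at one of them. Its length is thus uniformly bounded, and Fact 3 applies. ∎

### C.2 Step 1: Encoding parity by orientation

Assign distinct primes $p_c\ne3$ to the six vertices, and let $k_c=\mathbb Q(p_c^{1/3}e^{2\pi i/3})$. These cubic fields are pairwise non-isomorphic, because $p_c$ ramifies only in $k_c$. None is stable under complex conjugation, because a cubic field has no automorphism of order 2.

Hamilton's quaternions over $k_c$ ramify at the unique real place, so they form a division algebra. By Fact 6, the order $\mathcal O_{k_c}[i,j]$ gives a cocompact lattice $\Gamma_c$. Fact 5 implies the following.

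**Lemma C.2.** If finite-index subgroups of $\Gamma_c$ and $\Gamma_{c'}$ are isomorphic, then $c=c'$, and the isomorphism is induced by an orientation-preserving isometry. ∎

The quaternions $i,j,ij$ act as half-turns about three perpendicular axes through one point. Label these axes by the edges $e\in E(c)$. Identify $A_c$ with the group generated by the half-turns, so that $a$ reverses axis $e$ exactly when $a_e=1$.

Choose a torsion-free normal subgroup $P_c$ of finite index in $\Gamma_c$. The centralizer in $\Gamma_c$ of a half-turn acts cocompactly on its axis. Hence the stabilizer of axis $e$ in $P_c$ is infinite cyclic, say $\langle\gamma_{c,e}\rangle$. An element $a\in A_c$ inverts $\gamma_{c,e}$ if $a_e=1$, and centralizes it otherwise.

By residual finiteness, we can choose $P_c$ so that the three translation lengths are as large as we wish. By ping-pong, we may therefore assume that the three $\gamma_{c,e}$ freely generate a free group.

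The three cyclic groups form a malnormal family. Indeed, they are full stabilizers of axes, so it suffices to show that no element of $P_c$ carries one axis to another. Such an element would make two of the half-turns equal in $\Gamma_c/P_c$. The third half-turn would then lie in the torsion-free group $P_c$.

Take edge groups $P_e=\mathbb Z$, with $\rho_e$ the inversion and $\iota_{c,e}(1)=\gamma_{c,e}$. This is a Fürer system. Its amalgams $P$ and $P'$ satisfy condition $(4,5)$, so both are hyperbolic by Lemma C.1.

### C.3 Step 2: Building the groups

We describe $N$, starting from $P$.

**The central vertex.** Choose a finite generating set of each $P_c$ such that every generator $g$ has four distinct $A_c$-translates. This is possible because the unsuitable elements lie in three cyclic subgroups. As $P_c$ is not a finite union of cosets of these, every element is a product of two suitable ones.

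For each generator $g$ of $P_c$, introduce letters $t_{g,a}$ for $a\in A_c$. The group $A_c$ permutes them by translation. Let $T$ be the free group on all the letters, and put $Q=P*T$. Define
$$F_{g,1}=\langle t_{g,a}:a\in A_c\rangle,\qquad F_{g,2}=\langle a(g)\,t_{g,a}:a\in A_c\rangle.$$
These subgroups together generate $Q$. Each is a free factor of rank four, and so is malnormal and quasiconvex. The retraction $Q\to T$ is injective on each of them.

They also form a malnormal family. For different generators $g$, this follows from the retraction. For the same $g$, consider a nonempty cyclically reduced word in the basis of $F_{g,2}$. Its cyclic normal form in $P*T$ contains a nontrivial syllable $a(g)^{\pm1}$ or $a(g)^{-1}a'(g)$ with $a\ne a'$. It is therefore not conjugate into $F_{g,1}$.

**The expander.** Let $q\ge128$ be a sufficiently large power of 2. Let $\mathcal W$ be the graph of Wenger (1991). This is the incidence graph between the points of $\mathbb F_q^3$ and the affine lines with directions $(1,t,t^2)$, $t\in\mathbb F_q$. It is $q$-regular. Any three directions are independent, so its girth is at least 8.

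Let $M$ be its point–line incidence matrix. The additive character of $\mathbb F_q^3$ indexed by $y\ne0$ is an eigenvector of $MM^{\mathsf T}$ with eigenvalue
$$q\cdot|\{t:y_1+y_2t+y_3t^2=0\}|\le2q.$$
Thus $\mathcal W$ is connected, and the nonzero eigenvalues of its Laplacian are at least $q-\sqrt{2q}$.

Split $\mathbb F_q$ into three parts as evenly as possible. Give each point one of the three row types according to its first coordinate. Give each line one of the three column types according to $t$. Every edge of $\mathcal W$ then has a type $e\in E(\Theta)$, and each vertex meets at most $\lceil q/3\rceil$ edges of any one type.

At a vertex $v$ of type $c$, place the additive group $V_v$ of $\mathbb F_2$-affine maps $A_c\to\mathbb F_q^2$. On each edge, place the additive group $B$ of maps $\mathbb F_2\to\mathbb F_q$. The group $A_c$ acts on $V_v$, and $\rho_e$ acts on $B$, by translating the argument.

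At each $v$, choose $q+1$ pairwise independent vectors of $\mathbb F_q^2$, one for each incident edge and one spare. For an edge of type $e$ with vector $u$, embed $B$ in $V_v$ by
$$\beta\mapsto\big(a\mapsto\beta(a_e)u\big).\tag{2}$$
These embeddings are equivariant. Their images for different vectors intersect trivially.

**The connecting vertices.** For each $F_{g,i}$ with $g\in P_c$, add a new vertex with group $B*B$. Choose distinct $e,f\in E(c)$, and let $a\in A_c$ act on the two factors by translation by $a_e$ and $a_f$. Let $s_\alpha$ and $s'_\alpha$ be the indicator functions of $\alpha\in\mathbb F_2$ in the two factors.

Join the new vertex to the central vertex by an edge with group $F_{g,i}$. The basis element indexed by $a$ is sent to $[s_{a_e},s'_{a_f}]$. This map is equivariant. It is injective because these four commutators belong to the standard free basis of $\ker(B*B\to B\times B)$.

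Also join the new vertex to two vertices $v$ and $v+(0,0,1)$ of $\mathcal W$ of type $c$. The edge groups are the two free factors. They are embedded by (2), using the spare vectors and the coordinates $e$ and $f$ respectively.

The vector $(0,0,1)$ is not in the span of two directions, so these two vertices have distance at least 6 in $\mathcal W$. We choose different pairs at distance at least 3 from each other. This can be done greedily for large $q$: each pair excludes at most $2(q^2+1)$ vertices, each type has at least $q^2\lfloor q/3\rfloor$ vertices, and the number of pairs does not depend on $q$.

Let $\Xi$ be the resulting graph, and let $N$ be its colimit.

**Lemma C.3.** The group $N$ is a Fürer amalgam. Both $N$ and its twist $N'$ are hyperbolic and are generated by the groups $V_v$.

*Proof.* Form $N_c$ from the following groups, with all the identifications among them:

- the free product of $P_c$ with the free group on its letters $t_{g,a}$;
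- the connecting groups belonging to generators of $P_c$;
- the groups $V_v$ of type $c$.

Let $N_e$ be the free product of $P_e$ and the groups on the edges of $\mathcal W$ of type $e$. This is a Fürer system with amalgam $N$. The twist replaces $P$ by $P'$ and precomposes some of the maps (2) with $\rho_{e_0}$. It does not change their images, so the rest of the proof applies to both groups.

The graph $\Xi$ has girth at least 7. To see this, consider a cycle that leaves $\mathcal W$. If it leaves exactly once, its length is at least $2+6$ or $4+3$, according to whether it avoids or meets the central vertex. If it leaves more often, its length is at least 10.

At every vertex, distinct edge groups intersect trivially, so condition $(7,3)$ holds. All infinite edge groups meet the central vertex, where they form a malnormal family. They are quasiconvex in $Q$, and also in the virtually free groups $B*B$. Lemma C.1 gives hyperbolicity.

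Finally, the subgroup generated by the $V_v$ contains the connecting groups. Hence it contains every $F_{g,i}$, and so it contains the central group. ∎

### C.4 Step 3: Proving property (T)

**Lemma C.4.** A nontrivial character of $V_v$ is trivial on at most $\kappa=\lceil q/3\rceil+2$ of the groups on the $q$ edges of $\mathcal W$ at $v$.

*Proof.* Let $V_{v,e}$ consist of the maps that depend only on $a_e$. Any two of these three subgroups generate $V_v$, so the character is trivial on at most one of them. Any two edge groups of type $e$ generate $V_{v,e}$. Hence, for each of the other types, the character is trivial on at most one edge group. ∎

**Lemma C.5.** Both $N$ and $N'$ have property (T).

*Proof.* Consider an affine isometric action of either group on a real Hilbert space. For each $v\in\mathcal W$, choose a point $x_v$ fixed by the finite group $V_v$. Let $\Delta$ be the Laplacian of $\mathcal W$, and put
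$$\mathcal E(x)=\langle\Delta x,x\rangle=\sum_{vw\in E(\mathcal W)}\|x_v-x_w\|^2.$$
Let $y_v$ be the projection of $(\Delta x)_v=\sum_{w\sim v}(x_v-x_w)$ onto the vectors fixed by the linear action of $V_v$.

Each $x_v-x_w$ is fixed by the linear action of the corresponding edge group. Decompose the space under the elementary abelian 2-group $V_v$. By Lemma C.4, at most $\kappa$ of these differences have a nonzero component in any nontrivial character space. The Cauchy–Schwarz inequality gives
$$\|(\Delta x)_v-y_v\|^2\le\kappa\sum_{w\sim v}\|x_v-x_w\|^2.$$
Sum over $v$, and use $\|\Delta x\|^2\ge(q-\sqrt{2q})\mathcal E(x)$. We obtain
$$\|y\|^2\ge\eta\,\mathcal E(x),\qquad\eta=q-\sqrt{2q}-2\kappa>0.$$

Now set $\tilde x=x-y/(2q)$. Each $\tilde x_v$ is still fixed by $V_v$. Since $\langle\Delta x,y\rangle=\|y\|^2$ and $\|\Delta\|\le2q$,
$$0\le\mathcal E(\tilde x)\le\mathcal E(x)-\frac{\|y\|^2}{2q}\le\Big(1-\frac\eta{2q}\Big)\mathcal E(x).$$
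Under iteration, the energies and the step lengths are bounded by decreasing geometric sequences. The configurations therefore converge to one of energy zero. As $\mathcal W$ is connected, this is a single point fixed by every $V_v$, and hence by the whole group. Fact 7 completes the proof. ∎

### C.5 Step 4: Locating the lattices

The next three lemmas hold for both $(N,P)$ and $(N',P')$, with the same proofs.

**Lemma C.6.** Every subgroup $\Lambda\le N$ isomorphic to a closed hyperbolic 3-manifold group has a finite-index subgroup that has finite index in a conjugate of some $P_c$.

*Proof.* Let $\Lambda$ act on the complex of $\Xi$. Its side stabilizers are free, possibly trivial, and its triangle stabilizers are trivial. By Fact 4, some vertex stabilizer has cohomological dimension 3, and hence has finite index in $\Lambda$.

All local groups except $Q$ are virtually free, so this stabilizer is conjugate into $Q=P*T$. It is freely indecomposable and not free, so it is conjugate into $P$. The same argument for the complex of $P$ puts a further finite-index subgroup in a conjugate of some $P_c$. It has finite index there by Fact 4. ∎

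**Lemma C.7.** Suppose $nP_c\ne n'P_{c'}$ and $nP_cn^{-1}\cap n'P_{c'}n'^{-1}\ne1$. Then $cc'$ is an edge of $\Theta$ and the two cosets intersect. Moreover, $P_c\cap P_{c'}=P_e$ for every edge $e=cc'$.

*Proof.* A nontrivial element of the intersection fixes the vertices $nQ$ and $n'Q$. If they were distinct, it would fix a singular side at $nQ$. Then $P$ would meet a $Q$-conjugate of some $F_{g,i}$ nontrivially, which the retraction $Q\to T$ excludes. Hence $nQ=n'Q$. Since $P$ is a free factor of $Q$, also $nP=n'P$.

We may now work in the complex of $P$. The geodesic between the two vertices runs along singular sides. By malnormality, its interior contains no coset of a vertex group. It therefore has the form $hP_c,hP_e,hP_{c'}$, which proves both claims. ∎

The next lemma identifies all copies of the base graph among these cosets.

**Lemma C.8.** Suppose six cosets $n_cP_c$ satisfy $n_cP_c\cap n_{c'}P_{c'}\ne\varnothing$ for every edge $cc'$. Then all six have a common element.

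*Proof.* After a translation, all six lie in $P$. Use Lemma C.1 with $(r,\ell)=(4,4)$, and scale the Euclidean triangles to have legs of length 1. Each edge of $\Theta$ gives a path $hP_c,hP_e,hP_{c'}$ of length 2. It is geodesic because its middle angle is $\pi$.

A 4-cycle of $\Theta$ thus gives a geodesic quadrilateral. At each corner, the two singular sides are distinct vertices in the same part of a bipartite link with edges of length $\pi/4$. All four angles are therefore at least $\pi/2$. By Fact 2, the quadrilateral bounds a flat square.

At a corner, the diagonal points toward the midpoint of the unique link geodesic between the two sides. This is the direction of a side of length $\sqrt2$, which ends at a vertex $h\in P$ belonging to the corner coset. So $h$ is the center of the square and belongs to all four cosets.

The element $h$ is determined by any one corner and its two sides. Any two 4-cycles of $K_{3,3}$ are joined by a chain of 4-cycles in which consecutive members share two adjacent edges. Hence all 4-cycles give the same $h$. ∎

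### C.6 Step 5: Detecting the twist

**Lemma C.9.** The groups $N$ and $N'$ are not commensurable.

*Proof.* Let $\varphi$ be an isomorphism between finite-index subgroups. By Lemmas C.6 and C.2, it maps a finite-index subgroup $\Lambda_c\le P_c$ onto a finite-index subgroup of $n_cP_cn_c^{-1}$, for some $n_c\in N'$.

For each edge $cc'$, the intersection $\Lambda_c\cap\Lambda_{c'}$ is infinite. By Lemmas C.7 and C.8, the six cosets $n_cP_c$ have a common element. After composing $\varphi$ with a conjugation, we may assume that every $n_c=1$.

Choose $m>0$ such that $\gamma_{c,e}^m\in\Lambda_c$ for all $c$ and $e\in E(c)$. By Lemma C.7, $\varphi(\gamma_{c,e}^m)$ is a nontrivial power of $\gamma_{c,e}$. Set $a_{c,e}=0$ if the exponent is positive, and $a_{c,e}=1$ otherwise.

By Lemma C.2, $\varphi|_{\Lambda_c}$ is induced by an orientation-preserving isometry. It preserves each of the three perpendicular axes, and it reverses axis $e$ exactly when $a_{c,e}=1$. Hence, in $\mathbb F_2$,
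$$\sum_{e\in E(c)}a_{c,e}=0\qquad\text{for every }c.\tag{3}$$

For every edge $e=cc'$ we have $\gamma_{c,e}=\gamma_{c',e}$ in $N$. The same holds in $N'$, except that the two elements are mutually inverse when $e=e_0$. Therefore
$$a_{c,e}+a_{c',e}=\begin{cases}1&e=e_0,\\0&e\ne e_0.\end{cases}\tag{4}$$
The sum of all $a_{c,e}$ is 0 by (3) and 1 by (4), a contradiction. ∎

*Proof of Theorem 3.4.* Hyperbolicity, property (T) and non-commensurability pass from $N,N'$ to the finite extensions $G,G'$. It remains to check that these are ICC.

Suppose $nz$ has a finite conjugacy class in $G$ or $G'$. It then centralizes a finite-index subgroup of each $P_c$. Since $z$ normalizes $P_c$, we get $nP_cn^{-1}\cap P_c\ne1$. Lemma C.7 gives $n\in P_c$ for every $c$. Applying that lemma to two non-adjacent vertices gives $n=1$.

A half-turn cannot centralize a lattice, so $z$ restricts to zero in every $A_c$. Thus $z=0$. ∎

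## D Proof of Theorem 3.8

The *gadget* at $c$ is the subgraph of $X$ on the four points $(c,a)$ and the six lines $(e,\alpha)$ with $e\in E(c)$. It is a subdivided $K_4$. Let $N_c$ be its right-angled Artin group, with $A_c$ acting by translation. Let $N_e$ be free on the two lines over $e$, with $\rho_e$ exchanging them. This Fürer system has $N=A(X)$ and $N'=A(X')$, so Theorem 3.3 applies.

Two right-angled Artin groups with finite outer automorphism groups are isomorphic if they are quasi-isometric (Huang, 2017, Theorem 1.1) or measure equivalent (Horbez and Huang, 2022). Their defining graphs are then isomorphic (Droms, 1987). The outer automorphism group is finite if no closed star separates the graph and no link of a vertex lies in the closed star of another vertex; see Huang (2017, Section 1.1). Both equivalences are unaffected by finite index, so the following lemma completes the proof.

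**Lemma D.1.** The graphs $X$ and $X'$ satisfy these two conditions and are not isomorphic.

*Proof.* Both graphs are bipartite. Points have degree 3, lines have degree 4, and two points share at most one line. Hence no link lies in the closed star of another vertex.

Next we delete a closed star. Deleting the star of a point leaves a hexagon in its own gadget and removes at most one line from any other gadget. Deleting the star of a line $(e,\alpha)$ leaves two points in each of the two affected gadgets. These points are joined through $(e,\alpha+1)$ and cover the gadget's other four lines. In either case, every gadget stays connected and adjacent gadgets still share a line. So no closed star separates.

An isomorphism $X\to X'$ would preserve points and lines, by degree. Consider four pairwise collinear points. Since $\Theta$ has no triangles, they lie in one gadget or in two adjacent gadgets. In the second case, all four lie on one line. The point sets of the gadgets are thus exactly the pairwise collinear quadruples with no three points on a line. An isomorphism must therefore permute the gadgets.

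In $X$, the six points $(c,0)$, one from each gadget, meet only nine lines in total. Such a choice of six points in $X'$ would solve (3) and (4), which is impossible. ∎
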